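# How much fuzzy partitions can improve feature selection: the exact variance–discrimination trade-off for two classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing crisp intervals by fuzzy terms lowers the sampling variance of a filter score, but it also blurs the class difference. We determine the largest possible net benefit for two classes and a fixed strong fuzzy partition. If the partition multiplies the noise of the score by $\lambda$, its signal-to-noise efficiency is at most
$$\Gamma(\lambda)=\frac1\lambda\,\inf_{d>0}\ d\,(\coth d-1+\lambda)$$
times that of the best crisp partition with no more terms. The bound covers the fuzzy soft discrimination score and the quadratic approximation of fuzzy mutual information, with noise measured by mean or by extreme chance scores. It is sharp for every number of terms: a Student law attains it for two terms, and a Pareto law approaches it in general. The classical optimality of crisp quantisers gives only $1/\lambda$, whereas $\Gamma(\lambda)\sim\frac12\ln(1/\lambda)$ as $\lambda\to0$. For weak class differences among many independent features, $\Gamma$ is the largest factor by which fuzziness can lower the sample size needed for correct and stable selection. In that regime, mutual information on Low/Medium/High terms centred at the 5th, 50th and 95th percentiles of any continuous law gains less than a factor 1.65.

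**Keywords:** Fuzzy partition; Feature selection; Sharp inequality; Quantisation; Maximal correlation; Stability

## 1 Introduction

A profile-based filter scores a numeric feature by comparing the average memberships of the two classes in terms such as Low, Medium and High. Rajbongshi, Sathiyaseelan and Khan [1] explained the appeal of these filters through a variance–fuzziness identity: the total variance of the memberships is $G-\bar F$, where $G$ is its crisp value and $\bar F$ is the mean quadratic fuzziness. They deduced that irrelevant features receive smaller chance scores. They also argued, qualitatively, that this gain competes with a loss of signal [1, Section 4.4].

How far can the argument be pushed? Suppose that we may design the memberships, the law of the feature and the class difference, and that the noise falls by a factor of 100. Can the fuzzy filter then be 100 times as efficient as a crisp filter with well-placed cuts?

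We show that the largest possible factor is about 4.14, whatever the number of terms. The paper makes four contributions, all for two classes and a fixed partition.

1. *A signal–variance inequality* (Theorem 1). Every reduction in variance forces an explicit loss of signal relative to the best crisp partition.

2. *A ceiling on the benefit of fuzziness* (Theorem 2). One function $\Gamma$ bounds the gain for both scores of [1], under both mean and extreme chance scores.

3. *Extremal examples* (Theorem 3). The function $\Gamma$ is best possible for every number of terms, even for trapezoidal memberships and monotone class differences.

4. *Consequences for selection* (Section 5). For weak differences among many independent features, $\Gamma$ is the exact worst-case ratio of sample sizes. If the number of features grows faster than every power of the sample size, one crisp filter, which knows neither the law nor the class difference, comes within this factor of every fixed linguistic fuzzy filter with the same number of terms.

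Section 2 places the results in the literature and Section 3 fixes notation. Section 4 proves the inequality and its sharpness, and Section 5 applies it. Sections 6 and 7 give limitations and conclusions. Appendix A contains two routine proofs.

## 2 Related work

*Fuzzy filter scores.* Strong fuzzy partitions go back to Ruspini [2]. The scores, the variance identity and the mean chance levels used here come from [1]. That paper compares a fuzzy partition with a crisp one having the same masses or centres, and does not bound the net gain.

*Crisp against randomised quantisers.* A strong fuzzy partition is a randomised quantiser. Deterministic quantisers are known to maximise divergences between two laws [3, 4]. In our notation this bounds the gain by $1/\lambda$, the best general bound we know of in earlier work. Theorem 1 is a sharp quantitative form of that optimality for the $\chi^2$-divergence. One of our noise ratios is the squared maximal correlation, which is also the $\chi^2$ contraction coefficient [5]. Contraction inequalities compare a channel with the unquantised observation, whereas we compare it with the best quantiser of the same size. Drach et al. [6] study a different question, upper bounds on the correlation of quantised variables.

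*Reverse data processing.* The closest results are those of Bhatt et al. [7], Pensia, Jog and Loh [8], and Kazemi, Pensia and Jog [9]. For mutual information and Hellinger-type divergences, they show that the best $T$-level quantiser loses at most a factor of order $\max\{1,\ln(1/\text{divergence})/T\}$ against the raw data, and that this order is tight. Logarithmic losses and hard examples spread over many scales are therefore known phenomena. Their bounds hold up to constant factors and do not involve the variance of a randomised quantiser. What is new here is the exact curve in terms of that variance, and the fact that it does not depend on $T$.

*Borrowed tools.* Triangular weights were represented as averages of crisp bins by Scott [10]. Our rounding uses a log-uniform random scale, a device familiar from approximation algorithms [11]. The closed forms for Student's law with two degrees of freedom are classical [12], as is maximising a statistic over cut points [13].

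## 3 Setting and the scores

Let $P$ be a law on $\mathbb R$, with expectation $\mathrm E$. A *class difference* is a function $g\in L^2(P)$ with $\mathrm Eg=0$; the class laws satisfy $P^1-P^0=gP$, up to a scalar multiple. Any two laws can be written in this way, with $P$ their average.

**Definition 1** (strong and linguistic partitions)**.** A strong fuzzy partition consists of Borel functions $\mu_1,\dots,\mu_T\ge0$ with $\sum_t\mu_t=1$. It is *linguistic* if there are centres $c_1<\dots<c_T$ such that $\mu_1=1$ on $(-\infty,c_1)$, $\mu_T=1$ on $[c_T,\infty)$, and, on each $[c_t,c_{t+1})$, $\mu_t+\mu_{t+1}=1$ with $\mu_{t+1}$ nondecreasing.

Triangular and trapezoidal partitions are linguistic. Write
$$m_t=\mathrm E\mu_t,\qquad \sigma_t^2=\operatorname{Var}\mu_t,\qquad D_t=\mathrm E[\mu_tg].$$
We assume that $T\ge2$, that all $m_t>0$ and that some $\sigma_t>0$. For a set $S$ of terms, $m_S,\sigma_S,D_S$ are the same quantities for $\sum_{t\in S}\mu_t$. For $a\in\mathbb R^T$ put
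$$f_a=\sum_ta_t\mu_t,\qquad V(a)=\operatorname{Var}f_a,\qquad W(a)=\sum_tm_ta_t^2-\Big(\sum_tm_ta_t\Big)^2 .$$
Thus $W(a)$ is the variance that a crisp partition with the same masses would give, and $V(a)\le W(a)$ by Jensen's inequality. With $G=1-\sum_tm_t^2$ and $\bar F=\mathrm E\sum_t\mu_t(1-\mu_t)$, the identity of [1] reads $\sum_t\sigma_t^2=G-\bar F$.

Given $n$ observations per class, let $\hat M^c$ be the mean membership vector in class $c$. Put $\hat D=\hat M^1-\hat M^0$ and $\hat m=(\hat M^1+\hat M^0)/2$. The fuzzy soft discrimination score (FSDS) and the fuzzy mutual information (MI) are
$$\hat\Phi=\sum_t|\hat D_t|,\qquad \hat I=\tfrac12\mathrm{KL}(\hat M^1\|\hat m)+\tfrac12\mathrm{KL}(\hat M^0\|\hat m).$$
When both profiles are close to $m$, the second is approximately $\frac18\sum_t\hat D_t^2/m_t$.

**Definition 2** (efficiencies and noise ratios)**.** Table 1 defines four signal-to-noise efficiencies $e_j$. The noise ratio $\lambda_j\in(0,1]$ is the noise term of $e_j$ divided by its value for a crisp partition with the same masses.

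*Table 1: The four criteria. The maximum over $a$ runs over nonconstant vectors.*

| $j$ | Score, chance level | Efficiency $e_j$ | Noise ratio $\lambda_j$ | $K_j$ |
|---|---|---|---|---|
| 1 | FSDS, mean | $(\sum_t\lvert D_t\rvert)^2/(\sum_t\sigma_t)^2$ | $(\sum_t\sigma_t)^2/(\sum_t\sqrt{m_t(1-m_t)})^2$ | 2 |
| 2 | MI, mean | $\sum_t(D_t^2/m_t)\big/\sum_t(\sigma_t^2/m_t)$ | $\sum_t(\sigma_t^2/m_t)/(T-1)$ | 2 |
| 3 | FSDS, extreme | $\max_SD_S^2/\max_S\sigma_S^2$ | $\max_S\sigma_S^2/\max_Sm_S(1-m_S)$ | 2 |
| 4 | MI, extreme | $\sum_t(D_t^2/m_t)/\lambda_4$ | $\max_aV(a)/W(a)$ | $T$ |

Criteria 1 and 2 compare the signal with the mean chance levels of [1, Theorem 3]. Criteria 3 and 4 govern selection among many features (Proposition 1). For $T=2$ all four efficiencies equal $D_2^2/\sigma_2^2$, and all four noise ratios equal $1-\bar F/G$.

**Definition 3** (the crisp benchmark)**.** For a finite Borel partition $\mathcal C$ of $\mathbb R$ let
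$$J(\mathcal C)=\sum_{C\in\mathcal C:\,P(C)>0}\frac{(\mathrm E[g1_C])^2}{P(C)} .$$
Let $B_K$ be the supremum of $J$ over partitions with at most $K$ cells. For a linguistic partition, let $B_K^{\rm cut}\le B_K$ be the same supremum restricted to partitions obtained by making one cut in each $[c_t,c_{t+1}]$ and then possibly merging some of the resulting intervals.

A crisp partition has $e_4=J$, and a two-cell one has $e_j=J$ for every $j$. Together with the case $\lambda_j=1$ of Theorem 2, this shows that $B_{K_j}$ is the best value of $e_j$ over crisp partitions with at most $T$ terms. The cuts must be optimised for the comparison to be meaningful, because $g$ can be orthogonal to the cells of a prescribed crisp partition.

## 4 The exact trade-off

### 4.1 The trade-off curve

For $d>0$ put
$$\alpha=d(\coth d-1)>0,\qquad \ell(d)=\frac{2d-1+e^{-2d}}{2\sinh^2d},$$
and define
$$\psi(\lambda)=\inf_{d>0}\,(\alpha+d\lambda)\quad(0\le\lambda\le1),\qquad \Gamma(\lambda)=\frac{\psi(\lambda)}\lambda\quad(0<\lambda\le1).$$

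**Lemma 1** (the curve)**.** *(a) The function $\ell$ decreases continuously from 1 to 0. At $\lambda=\ell(d)$,*
$$\psi(\lambda)=\frac{d^2}{\sinh^2d}<1,\qquad \Gamma(\lambda)=\frac{2d^2}{2d-1+e^{-2d}} .$$

*(b) $\Gamma$ is continuous and nonincreasing, with $\Gamma(1)=1$. As $\lambda\to0$, $\Gamma(\lambda)=\frac12\ln\frac1\lambda+\frac12\ln\ln\frac1\lambda+O(1)$.*

*(c) The function $r\mapsto\sqrt{\psi(r^2)}$ is concave on $[0,1]$.*

The proof is calculus (Appendix A). Table 2 gives some values.

*Table 2: The classical and the exact bound on the gain, rounded to two decimals.*

| $\lambda$ | 0.9 | 0.8 | 0.5 | 0.1 | 0.01 |
|---|---|---|---|---|---|
| $1/\lambda$ | 1.11 | 1.25 | 2 | 10 | 100 |
| $\Gamma(\lambda)$ | 1.10 | 1.21 | 1.61 | 2.74 | 4.14 |

### 4.2 The signal–variance inequality

We write $f_a$ as an average of step functions whose mean squared norm is small. Randomising only the cuts gives mean squared norm $W(a)$ for centred $a$, and hence the classical bound. To do better, we let one random variable move the cuts and the heights of the steps together.

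Fix $d>0$, let $U$ be uniform on $[-d,d]$, and for $y\in\mathbb R$ put
$$\gamma_y(u)=\frac d{\sinh d}\;y\,e^{u\operatorname{sgn}y}.$$
Direct calculation gives
$$\mathrm E_U\gamma_y(U)=y,\qquad \mathrm E_U\gamma_y(U)^2=(\alpha+d)y^2,\qquad \gamma_y'(u)=|\gamma_y(u)|. \tag{1}$$

**Lemma 2** (rounding between two values)**.** *For $y,z\in\mathbb R$ there are intervals $A_q\subseteq[-d,d]$, possibly empty and increasing in $q\in[0,1]$, with the following property. Let $H=\gamma_z(U)$ if $U\in A_q$, and $H=\gamma_y(U)$ otherwise. Then, with $f=(1-q)y+qz$,*
$$\mathrm E_UH=f,\qquad \mathrm E_UH^2\le\alpha\big[(1-q)y^2+qz^2\big]+df^2 .$$

*Proof.* If $y=z$, take $A_q$ empty and use (1). If $y>z$, take the complement of the interval for $(z,y,1-q)$. So let $y<z$, in which case $\gamma_y<\gamma_z$ everywhere.

For $v\in[-d,d]$ let $H_v$ equal $\gamma_z(U)$ if $U\le v$ and $\gamma_y(U)$ otherwise. Put $F=\mathrm E_UH_v$ and $Q=\mathrm E_UH_v^2$. Then
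$$\frac{\partial F}{\partial v}=\frac{\gamma_z(v)-\gamma_y(v)}{2d}>0,\qquad \frac{\partial Q}{\partial v}=\frac{\gamma_z(v)^2-\gamma_y(v)^2}{2d}.$$
Hence $F$ increases from $y$ to $z$, and we may regard $Q$ as a function of $F$. Its derivative is $\gamma_z(v)+\gamma_y(v)$, so by (1)
$$Q''(F)=2d\;\frac{|\gamma_z(v)|+|\gamma_y(v)|}{\gamma_z(v)-\gamma_y(v)}\ \ge\ 2d .$$
Thus $Q-dF^2$ is convex on $[y,z]$. By (1) its end values are $\alpha y^2$ and $\alpha z^2$, and it lies below the chord joining them. Take $A_q=[-d,v]$, where $v$ is the solution of $F=f$. □

**Theorem 1** (signal–variance inequality)**.** *Let $\mu$ be a strong fuzzy partition, and let $a\in\mathbb R^T$ take at most $K$ distinct values. For every class difference $g$ and every $d>0$,*
$$\Big(\sum_ta_tD_t\Big)^2\le B_K\,\big[\alpha W(a)+dV(a)\big]. \tag{2}$$
*For nonconstant $a$, the left side is therefore at most $B_K\,W(a)\,\psi\big(V(a)/W(a)\big)$. If $\mu$ is linguistic, $B_K$ may be replaced by $B_K^{\rm cut}$.*

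*Proof.* Since $\sum_tD_t=0$, adding a constant to $a$ changes neither side. We may therefore assume that $\sum_tm_ta_t=0$ and $a\ne0$. Write $f=f_a$. We construct jointly measurable functions $h_u(x)$, each with values in $\{\gamma_{a_t}(u)\}_t$, such that for every $x$
$$\mathrm E_Uh_U(x)=f(x),\qquad \mathrm E_Uh_U(x)^2\le\alpha\sum_t\mu_t(x)a_t^2+df(x)^2. \tag{3}$$

Suppose first that $\mu$ is linguistic. For $x\in[c_t,c_{t+1})$, let $h_U(x)$ be the variable $H$ of Lemma 2 with $(y,z,q)=(a_t,a_{t+1},\mu_{t+1}(x))$. Put $h_u=\gamma_{a_1}(u)$ below $c_1$ and $h_u=\gamma_{a_T}(u)$ from $c_T$ onwards. Then (3) holds. Both $A_q$ and $\mu_{t+1}$ are monotone, so for fixed $u$ the function $h_u$ passes from $\gamma_{a_t}(u)$ to $\gamma_{a_{t+1}}(u)$ at a single cut in $[c_t,c_{t+1}]$. Its level sets thus form a partition admitted in $B_K^{\rm cut}$.

For general $\mu$, choose consecutive distinct values $y<z$ of $a$ with $f(x)\in[y,z]$. Write $f(x)=(1-q)y+qz$ and apply Lemma 2. Let $L$ be the piecewise linear interpolant of $s\mapsto s^2$ at the values of $a$. It is convex, so
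$$(1-q)y^2+qz^2=L(f(x))\le\sum_t\mu_t(x)L(a_t)=\sum_t\mu_t(x)a_t^2 .$$
This gives (3), and each $h_u$ has at most $K$ level sets.

Let $B$ denote $B_K^{\rm cut}$ in the first case and $B_K$ in the second. The Cauchy–Schwarz inequality over the level sets of $h_u$ gives $(\mathrm E[h_ug])^2\le B\,\mathrm Eh_u^2$. By Fubini's theorem, Jensen's inequality and (3),
$$(\mathrm E[fg])^2\le\mathrm E_U\big(\mathrm E[h_Ug]\big)^2\le B\;\mathrm E\,\mathrm E_Uh_U^2\le B\big[\alpha W(a)+dV(a)\big].$$
Finally $\mathrm E[fg]=\sum_ta_tD_t$. □

### 4.3 The ceiling on the benefit of fuzziness

**Theorem 2** (largest possible gain)**.** *For every law $P$, strong fuzzy partition and class difference,*
$$e_j\le\Gamma(\lambda_j)\,B_{K_j}\qquad(j=1,2,3,4).$$
*In particular $e_4\le\Gamma(1-\bar F/G)\,B_T$. For linguistic partitions the same bounds hold with $B^{\rm cut}$.*

*Proof.* Let $w_t^2=m_t(1-m_t)$ with $w_t>0$.

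*Criterion 1.* Theorem 1 for the indicator of term $t$ gives $|D_t|\le\sqrt{B_2}\,w_t\sqrt{\psi(\sigma_t^2/w_t^2)}$. Sum over $t$ and apply Lemma 1(c) with weights proportional to $w_t$. This yields $\sum_t|D_t|\le\sqrt{B_2\psi(\lambda_1)}\sum_tw_t$, which is the claim.

*Criterion 2.* By (2), $D_t^2\le B_2(\alpha w_t^2+d\sigma_t^2)$. Dividing by $m_t$ and summing gives $\sum_tD_t^2/m_t\le B_2(T-1)(\alpha+d\lambda_2)$. Now minimise over $d$.

*Criterion 3.* By (2) for the indicator of $S$,
$$D_S^2\le B_2\big[\alpha m_S(1-m_S)+d\sigma_S^2\big]\le B_2(\alpha+d\lambda_3)\max_{S'}m_{S'}(1-m_{S'}).$$
Minimise over $d$ again.

*Criterion 4.* Take $a_t=D_t/m_t$. Then $\sum_ta_tD_t=W(a)=\sum_tD_t^2/m_t$ and $V(a)\le\lambda_4W(a)$. So (2) gives $\sum_tD_t^2/m_t\le B_T\psi(\lambda_4)$.

Summing $\sigma_t^2\le\lambda_4w_t^2$ over $t$ gives $\lambda_4\ge1-\bar F/G$, and $\Gamma$ is nonincreasing. For linguistic partitions, every step holds with $B^{\rm cut}$. □

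### 4.4 Extremal examples

**Theorem 3** (sharpness)**.** *Let $0<\lambda<1$.*

*(a) For $T=2$ there are a continuous law, a linguistic partition with piecewise linear memberships and a bounded nondecreasing $g$ such that $\lambda_j=\lambda$ and $e_j=\Gamma(\lambda)B_2>0$ for all $j$.*

*(b) For every $T\ge2$ there is a family of such examples, with $T$ trapezoidal terms, along which*
$$\lambda_j\to\lambda,\qquad 1-\bar F/G\to\lambda,\qquad e_j/B_{K_j}\to\Gamma(\lambda)\qquad(j=1,2,3,4).$$

*Hence, for no $T$ and no criterion can $\Gamma$ be replaced by a continuous function that is smaller at some point.*

The crisp competitor in this theorem may use arbitrary Borel cells, chosen with knowledge of $g$.

*Proof.* Choose $d$ with $\ell(d)=\lambda$, and write $\psi=d^2/\sinh^2d$. We use the following elementary fact: for a continuous law, among functions $0\le w\le1$ with a given mean, $\mathrm E[Xw]$ is largest when $w$ is the indicator of an upper tail.

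(a) Let $P$ have density $\frac12(1+x^2)^{-3/2}$, a rescaled Student law with two degrees of freedom. With $\bar P(x)=P(X>x)=\frac12\big(1-x/\sqrt{1+x^2}\big)$,
$$\mathrm E[X;X>x]=\frac1{2\sqrt{1+x^2}}=\sqrt{\bar P(x)(1-\bar P(x))}.$$
Since $\mathrm EX=0$, applying the fact above to $w$ and $1-w$ gives
$$(\mathrm E[Xw])^2\le\mathrm Ew\,(1-\mathrm Ew)\qquad(0\le w\le1). \tag{4}$$

Let $s=\sinh d$. Let $\mu_2$ rise linearly from 0 at $-s$ to 1 at $s$, and put $\mu_1=1-\mu_2$. Set $g(x)=x$ on $[-s,s]$, $g=e^d$ above $s$, and $g=-e^d$ below $-s$.

Because $\mathrm E[X\mid X>s]=e^d$, we have $g=\mathrm E[X\mid\mathcal G]$, where $\mathcal G$ is generated by $\mu_2$. For any Borel set $C$, inequality (4) with $w=\mathrm E[1_C\mid\mathcal G]$ gives $(\mathrm E[g1_C])^2\le P(C)(1-P(C))$. Thus $B_2\le1$.

The function $f=s(\mu_2-\mu_1)$ is $X$ clipped to $[-s,s]$, and it has mean zero. We have
$$\mathrm E[fg]=\mathrm E[fX]=\int_{-s}^s\mathrm E[X;X>x]\,dx=d .$$
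The substitution $x=\sinh y$ gives
$$s^2-\mathrm Ef^2=\int_{-d}^d\frac{s^2-\sinh^2y}{2\cosh^2y}\,dy=\sinh d\cosh d-d,$$
so $\mathrm Ef^2=\lambda s^2$. Therefore $\lambda_j=\lambda$ and $e_j=d^2/(\lambda s^2)=\Gamma(\lambda)$. Theorem 2 then forces $B_2=1$.

(b) Let $P(X>x)=x^{-2}$ for $x\ge1$, so that $\mathrm EX=2$ and $\mathrm E[X;X>x]=2/x$. Put $R=e^{2d}$ and take $b>R$. For $1\le i\le T-1$, let $\theta_i$ rise linearly from 0 at $b^i$ to 1 at $Rb^i$ and be constant on either side. With $\theta_0=1$ and $\theta_T=0$, the functions $\mu_t=\theta_{t-1}-\theta_t$ form a linguistic partition with centres $b^t$. Put
$$g(x)=x-2\quad(x\le b^T),\qquad g(x)=2b^T-2\quad(x>b^T).$$
Then $g+2=\mathrm E[X\mid\mathcal G]$, where $\mathcal G$ is generated by $\min(X,b^T)$.

*Crisp partitions.* For $0\le w\le1$ we have $\mathrm E[Xw]\le2\sqrt{\mathrm Ew}$. Hence $0\le\mathrm E[(g+2)1_C]\le2\sqrt{P(C)}$ for every Borel set $C$. For a partition with at most $K$ cells,
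$$J(\mathcal C)=\sum_C\frac{(\mathrm E[(g+2)1_C])^2}{P(C)}-4\le4(K-1).$$
So $B_K\le4(K-1)$.

*Moments of the terms.* For $2\le t\le T$ put $x_t=b^{-2(t-1)}/R$. For $0<u<1$, the set $\{\theta_{t-1}>u\}$ is $\{X>b^{t-1}(1+(R-1)u)\}$. Integration over $u$ gives
$$\mathrm E\theta_{t-1}=x_t,\qquad \mathrm E\theta_{t-1}^2=\frac{2R(\ln R-1+1/R)}{(R-1)^2}\,x_t=\lambda x_t,$$
$$\mathrm E[X\theta_{t-1}]=\frac{2\ln R}{(R-1)\,b^{t-1}}=2\sqrt{\psi x_t}.$$
Now let $b\to\infty$. Then $x_2\to0$ and $x_{t+1}=o(x_t)$, so for $t\ge2$
$$m_t\sim x_t,\qquad\sigma_t^2\sim\lambda x_t,\qquad D_t\sim2\sqrt{\psi x_t}.$$
Since $\mu_1=1-\theta_1$, we also have $m_1\to1$, $\sigma_1^2\sim\lambda x_2$ and $D_1\sim-2\sqrt{\psi x_2}$.

*Noise ratios.* For $2\le i<t$, $|\operatorname{Cov}(\mu_i,\mu_t)|\le m_t=o(\sqrt{m_im_t})$. Subtracting a constant from $a$, assume that $a_1=0$. Then, uniformly in $a$,
$$V(a)=(\lambda+o(1))\sum_{t\ge2}m_ta_t^2,\qquad W(a)=(1+o(1))\sum_{t\ge2}m_ta_t^2 .$$
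Thus $V(a)/W(a)\to\lambda$ uniformly over nonconstant $a$. All four noise ratios, and $1-\bar F/G$, therefore tend to $\lambda$.

*Efficiencies.* The moment estimates give
$$\sum_tD_t^2/m_t\to4(T-1)\psi,\qquad\sum_t\sigma_t^2/m_t\to(T-1)\lambda,$$
$$\sum_t|D_t|=2\max_S|D_S|\sim4\sqrt{\psi x_2},\qquad\sum_t\sigma_t\sim2\sqrt{\lambda x_2},\qquad\max_S\sigma_S^2\sim\lambda x_2 .$$
Hence $e_j\to4(K_j-1)\Gamma(\lambda)$ for each $j$, and $\liminf e_j/B_{K_j}\ge\Gamma(\lambda)$. Theorem 2 gives the matching upper bound. □

Part (b) explains why extra terms do not help the crisp competitor under criterion 4. The $T-1$ overlaps lie on widely separated scales, and each of them reproduces the full two-term gain.

## 5 Consequences for feature selection

### 5.1 Sample size and stability

Fix $P$, a bounded class difference $g$ and an integer $k\ge1$. There are $k$ relevant features, with law $(1+\varepsilon g)P$ in class 1 and $P$ in class 0. There are $p$ irrelevant features, with law $P$ in both classes. All features are independent given the class, and each class has $n$ observations. A filter keeps the $k$ highest scores, breaking ties at random. We consider the limit
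$$p\to\infty,\qquad\varepsilon\to0,\qquad\frac{n\varepsilon^2}{4\ln p}\to\tau\in(0,\infty). \tag{5}$$

**Proposition 1** (selection threshold)**.** *Fix a partition, and let $e=e_3$ for FSDS and $e=e_4$ for MI. Under (5), with probability tending to one, the filter selects all relevant features if $\tau e>1$ and none of them if $\tau e<1$. The Kuncheva index [14] of the selections from two independent samples tends in probability to 1 and to 0, respectively.*

This is a routine application of moderate deviations (Appendix A). It identifies $4\ln p/(\varepsilon^2e)$ as the critical sample size. By Theorems 2 and 3, the critical size of the best fixed crisp partition with at most $T$ terms exceeds that of a fuzzy partition by at most the factor $\Gamma(\lambda_3)$ for FSDS and $\Gamma(\lambda_4)$ for MI. Both factors are sharp.

The best crisp partition depends on $g$. For linguistic partitions, this knowledge can be dispensed with. Let $\hat I_{\max}$ be the maximum of the crisp mutual information over all partitions of the line into at most $T$ intervals.

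**Corollary 1** (one crisp filter suffices)**.** *Assume (5) and $\ln n=o(\ln p)$. Fix a linguistic partition with $T$ terms and $j\in\{3,4\}$. If $\tau e_j>\Gamma(\lambda_j)$, then $\hat I_{\max}$ selects all relevant features with probability tending to one.*

*Proof.* Merging cells cannot increase $J$. So Theorem 2 provides a fixed partition $\mathcal C$ into at most $T$ intervals with $\tau J(\mathcal C)>1$. For a relevant feature, expansion (6) in Appendix A gives
$$2n\hat I_{\max}\ge(\tau J(\mathcal C)+o_P(1))\ln p .$$

For an irrelevant feature, condition on the pooled sample. The $n$ labels of class 1 are then placed uniformly at random. Consider intervals containing $N_1,\dots,N_T$ observations. They contain $k_1,\dots,k_T$ observations of class 1 with probability
$$\prod_t\binom{N_t}{k_t}\Big/\binom{2n}n\le(2n+1)\,e^{-2n\hat I},$$
where $\hat I$ is the mutual information of that table. Here we used $\binom N i\le e^{N\mathsf h(i/N)}$, with $\mathsf h$ the binary entropy in nats, and $\binom{2n}n\ge4^n/(2n+1)$.

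There are at most $(2n+1)^{2T}$ tables, so $\Pr(2n\hat I_{\max}\ge x)\le(2n+1)^{2T+1}e^{-x}$. Take $x=(1+\delta)\ln p$ with $1<1+\delta<\tau J(\mathcal C)$, and sum over the $p$ irrelevant features. The total tends to zero because $\ln n=o(\ln p)$. □

### 5.2 Standard partitions

For commonly used partitions, $\lambda_4$ is bounded below and the ceiling is a small constant.

**Corollary 2** (numerical ceilings)**.** *For a linguistic partition and every class difference, $e_4\le c\,B_T^{\rm cut}$ in each of the following cases.*

*(a) $P$ is continuous, $T=3$, and the centres are the 5th, 50th and 95th percentiles of $P$: $c=1.65$.*

*(b) $P=N(0,1)$, with the triangular partition centred at $-1,0,1$: $c=1.20$.*

*(c) $T\ge3$ and all masses are equal: $c=\Gamma\big(1-3/(T^2-1)\big)$. This is below 1.43 for $T=3$ and below 1.13 for $T=5$.*

*Proof.* It suffices to bound $\lambda_4$ from below.

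(a) Let $q$ be the conditional mean of $\mu_3$ on $[c_2,c_3)$. Then $m_3=0.05+0.45q$ and
$$\mathrm E\mu_3^2\ge0.05+0.45q^2\ge0.48\,m_3,$$
because $9q^2-4.32q+0.52$ has negative discriminant. The same bound holds for $\mu_1$. Since $\mu_1\mu_3=0$, the vector $a=(-1/m_1,0,1/m_3)$ has $V(a)\ge0.48\,W(a)$.

(b) For $a=(-1,0,1)$ we have $V(a)/W(a)=\mathrm E\min(X^2,1)/\mathrm E\min(|X|,1)>0.817$.

(c) For $a_t=t$ we have $W(a)=(T^2-1)/12$. Also $W(a)-V(a)=\sum_t\mathrm E[\mu_t\mu_{t+1}]\le\frac14$.

The stated constants follow from $\Gamma(\lambda)\le(\alpha+d\lambda)/\lambda$ with $d=0.85$, $0.275$, $0.59$ and $0.19$, respectively. □

Case (a) is the population version of the benchmark partition in [1], and case (b) is the partition simulated there. In case (b) the mean chance level of MI falls by 34% [1]. In the limit (5), however, the critical sample size falls by less than 17% relative to the best cuts, whatever the class difference.

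## 6 Discussion

The variance–fuzziness identity describes the noise of a fuzzy score, and Theorem 1 gives the least signal that must be sacrificed to obtain it. Slight fuzziness can be almost free: expanding $d\coth d$ at zero gives $\psi(\lambda)=1-\frac34(1-\lambda)^2+O((1-\lambda)^4)$. Heavy fuzziness is always expensive, since the gain grows only logarithmically in $1/\lambda$.

Lower variance alone guarantees no gain. Replacing $\mu$ by $(1-\theta)\mu+\theta m$, with $0<\theta<1$, multiplies every variance by $(1-\theta)^2$. It also multiplies every FSDS value by $1-\theta$, so the ranking is unchanged. The function $\Gamma$ describes the most favourable case.

*Limitations.* First, the results concern two classes and fuzzy partitions fixed in advance. Second, Theorems 1–3 are statements about population quantities, and their translation into sample sizes is proved only in the limit (5). They do not bound the ranking probabilities in the 21-feature simulations of [1]. Third, for $T>2$ the supremum is approached with very unequal term masses, and we do not claim that it is attained. Fourth, the constants in Corollary 2 are upper bounds that may not be sharp.

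## 7 Conclusion

For two classes, a fixed fuzzy partition that multiplies the noise of a profile-based score by $\lambda$ is at most $\Gamma(\lambda)$ times as efficient as the best crisp partition with no more terms. The same sharp curve applies to all four criteria and to every number of terms, and it replaces the classical factor $1/\lambda$ by one of order $\ln(1/\lambda)$. Whether it remains valid for linguistic partitions with more than two classes is an open question.

## A Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* (a) Let $\kappa(d)=d\coth d$. Then
$$\kappa'(d)=\coth d-\frac d{\sinh^2d}=1-\ell(d),\qquad\kappa''(d)=\frac{2(d\coth d-1)}{\sinh^2d}>0,$$
with $\kappa'(0+)=0$ and $\kappa'(\infty)=1$. For $0<\lambda<1$, the function $\alpha+d\lambda=\kappa(d)-d(1-\lambda)$ is therefore minimised where $\ell(d)=\lambda$. Its value there is $d^2/\sinh^2d$, and $\psi'(\lambda)=d$. Directly from the definition, $\psi(0)=0$ and $\psi(1)=1$, so $\psi$ is continuous on $[0,1]$.

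(b) Monotonicity follows from $\Gamma(\lambda)=\inf_d(\alpha/\lambda+d)$. As $d\to\infty$, $\Gamma=d+O(1)$ and $\lambda\sim4de^{-2d}$, which gives the expansion.

(c) At $r^2=\ell(d)$, the derivative of $\sqrt{\psi(r^2)}$ is
$$r\sinh d=\sqrt{(2d-1+e^{-2d})/2}.$$
This increases with $d$, and hence decreases with $r$. □

*Proof of Proposition 1.* Hoeffding's inequality and a union bound show that all profiles of all features are within $O_P(\varepsilon)$ of $m$. Taylor's theorem then gives, uniformly over the features,
$$\hat I=\big(1+o_P(1)\big)\,\frac18\sum_t\frac{\hat D_t^2}{m_t}. \tag{6}$$
It therefore suffices to rank by a norm $\|y\|=\max_{a\in\mathcal A}a\cdot y$. For FSDS take $\mathcal A=\{\pm1\}^T$, and for MI take $\mathcal A=\{a:\sum_tm_ta_t^2\le1\}$. Put $V_*=\max_{a\in\mathcal A}V(a)$. This equals $4\max_S\sigma_S^2$ for FSDS and $\lambda_4$ for MI. In both cases $e=\|D\|^2/V_*$.

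We use the moderate deviation principle [15, Theorem 3.7.1]. Let $\xi_i$ be bounded, centred, independent and identically distributed vectors with invertible covariance $\Sigma$. If $\varepsilon\to0$ and $n\varepsilon^2\to\infty$, then $(n\varepsilon)^{-1}\sum_{i\le n}\xi_i$ satisfies a large deviation principle with speed $n\varepsilon^2$ and rate $\frac12y^\top\Sigma^{-1}y$.

For an irrelevant feature, apply this to the differences of paired membership vectors, working in the range of their covariance. Here $a^\top\Sigma a=2V(a)$. For $r>0$, the infimum of the rate over either $\{\|y\|>r\}$ or $\{\|y\|\ge r\}$ is thus $r^2/(4V_*)$. By (5),
$$\Pr(\|\hat D\|>r\varepsilon)=p^{-\tau r^2/V_*+o(1)} .$$
The number of irrelevant features above this level is binomial. Its mean tends to zero if $r>\sqrt{V_*/\tau}$, and to infinity if $r<\sqrt{V_*/\tau}$. Hence the $k$ largest irrelevant values of $\|\hat D\|/\varepsilon$ all converge in probability to $\sqrt{V_*/\tau}$.

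For a relevant feature, $\hat D/\varepsilon$ has mean $D$ and covariance $O(1/(n\varepsilon^2))$, so $\|\hat D\|/\varepsilon\to\|D\|$ in probability. Comparing the two limits proves the statement about selection.

If two selections share $i$ features, their Kuncheva index is $(i(p+k)-k^2)/(kp)$. Above the threshold, $i=k$ with probability tending to one. Below it, both selections consist of irrelevant features with probability tending to one. By exchangeability and independence, they then intersect with probability at most $k^2/p$. □
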